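# Strong Convergence of the Bello Cruz–Iusem Method for Continuous Monotone Operators on Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bello Cruz and Iusem proved that their extragradient method for monotone variational inequalities converges strongly to the solution nearest to the initial iterate, provided that solutions exist and the operator is uniformly continuous on bounded sets. We prove this conclusion for the same algorithm and every continuous monotone operator defined on the whole space, even if it is unbounded on bounded sets. The proof rests on a convergence theorem for hybrid projection sequences that requires neither continuity of the operator nor a lower bound on the stepsizes. Two examples show that the algorithm can fail if continuity is weakened to hemicontinuity, or monotonicity to pseudomonotonicity.

**Keywords:** Monotone variational inequalities, Extragradient method, Hybrid projection method, Armijo-type search, Uniform continuity, Strong convergence.

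**Mathematics Subject Classification (2020):** 47H05, 47J20, 65K15.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is nonempty, closed and convex, and $T:C\to\mathcal P(\mathcal H)$ has nonempty values. The variational inequality problem VIP$(T,C)$ asks for a point $x^*\in C$ such that, for some $u^*\in T(x^*)$,
$$\langle u^*,x-x^*\rangle\ge0\qquad\forall\,x\in C.$$
We write $S(T,C)$ for the set of such points, and $P_K$ for the orthogonal projection onto a closed convex set $K$.

**Definition 1.** *The operator $T$ is called:*

*i) monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in T(x)$ and $v\in T(y)$,*

*ii) pseudomonotone if it is point-to-point and $\langle T(x),y-x\rangle\ge0$ implies $\langle T(y),y-x\rangle\ge0$,*

*iii) hemicontinuous if it is point-to-point and its restriction to each segment of $C$ is continuous into the weak topology.*

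Continuity without qualification refers to the norm topology.

The basic direct method for monotone problems is Korpelevich's extragradient method [18], which needs a Lipschitz constant. Iusem and Svaiter [13] replaced this constant by an Armijo-type search along a feasible direction. Bello Cruz and Iusem [4] combined that search with the projection step of Haugazeau [11] and of Solodov and Svaiter [22]. Given $x^k$, the search returns $y^k\in C$ and $u^k=T(y^k)$, and then one sets
$$H_k:=\{z:\langle u^k,z-y^k\rangle\le0\},\qquad W_k:=\{z:\langle z-x^k,x^0-x^k\rangle\le0\},\tag{1}$$
$$x^{k+1}:=P_{C\cap H_k\cap W_k}(x^0).\tag{2}$$
Theorem 2 of [4] states that $\{x^k\}$ converges strongly to $P_{S(T,C)}(x^0)$ if $S(T,C)\neq\emptyset$ and $T$ is maximal monotone, point-to-point and uniformly continuous on bounded sets.

The last hypothesis is a real restriction in infinite dimension. For instance, the operator on $\ell^2$ given by $T(x)_j=jx_j^{2j-1}$, $j\ge1$, is monotone and locally Lipschitz, but unbounded on the unit ball. Uniform continuity is also assumed in other analyses of this type of search, both for weak convergence [12, 21] and for strong convergence [15]. The variants of (1)–(2) in [3] are finite dimensional. For the related splitting method in [14], continuity is shown to suffice in finite dimension, and a stronger condition is imposed otherwise.

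The ways of avoiding this hypothesis known to us all change the algorithm. One can retain every previous halfspace, as in the shrinking projection method [23] or, in $\mathbb R^n$, in [7]. The sets are then nested, so bounded iterates form a Cauchy sequence, but the number of constraints grows without bound. One can use iterative regularization with prescribed vanishing stepsizes, as in [6]. Recently, Díaz Millán [9] kept a projection step like (2) and removed uniform continuity, replacing the search by an oracle. This oracle must maximize $\langle v,x^k-y\rangle$ over all $y\in C$, $v\in T(y)$, up to a fixed factor and a vanishing error.

We show that the algorithm of [4] needs no change. We assume that $T$ is monotone and that at least one of the following conditions holds:

**(B1)** $T$ is the restriction to $C$ of a monotone operator with nonempty values on an open set containing $C$.

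**(B2)** $T$ maps bounded subsets of $C$ to bounded sets.

Condition (B1) is automatic for monotone operators defined on all of $\mathcal H$, and (B2) follows from uniform continuity on bounded sets. Under this assumption we prove three results.

- Let $T$ be point-to-set, and let $y^k\in C$ and $u^k\in T(y^k)$ be chosen in any way such that, for a fixed $\sigma>0$,
$$\langle u^k,x^k-y^k\rangle\ge\sigma\|x^k-y^k\|^2.\tag{3}$$
Then the sequence (2) converges strongly whenever it is bounded (Theorem 1). Since (3) allows $y^k=x^k$, the limit need not be a solution in this generality.
- If $T$ is hemicontinuous and solutions exist, the algorithm of [4] converges strongly, either to $P_{S(T,C)}(x^0)$ or to a point of discontinuity of $T$ (Theorem 2).
- If $T$ is continuous, it converges strongly to $P_{S(T,C)}(x^0)$ when solutions exist, and $\|x^k\|\to\infty$ otherwise (Theorem 3).

In Section 4 we show, for every choice of the parameters, that the last result is false for hemicontinuous monotone operators and for continuous pseudomonotone ones.

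The usual analysis of (2), found in [1, 4, 22], first proves that weak cluster points are solutions and then deduces strong convergence. Uniform continuity is used in the first step. We reverse the order: strong convergence is obtained from monotonicity, and continuity is needed afterwards only at the limit point. Two classical devices enter the proof: the truncation of the problem to balls, as in [10], and the symmetrization of a double sum, as in [8].

## 2 Preliminary results

We collect here the known facts used below. We denote by $N_K$ the normal cone operator of a closed convex set $K$.

**Lemma 1.** *Let $K\subseteq\mathcal H$ be nonempty, closed and convex.*

*i) $P_K$ is nonexpansive, and a point $w\in K$ equals $P_K(x)$ if and only if $\langle x-w,z-w\rangle\le0$ for all $z\in K$.*

*ii) Let $x\in K$, $\beta>0$ and $w=P_K(x-\beta u)$. Then $\beta\langle u,x-w\rangle\ge\|x-w\|^2$. Moreover, $w=x$ if and only if $\langle u,z-x\rangle\ge0$ for all $z\in K$.*

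*Proof.* For (i), see [2]. Item (ii) follows from (i). □

**Lemma 2.** *i) A monotone operator is bounded on a neighborhood of each interior point of its domain.*

*ii) If $T$ is monotone, then $T+N_C$ has a maximal monotone extension $\hat T$ whose domain is $C$.*

*iii) If moreover $0\in C$, then for each $R>0$ there exist $z\in C$ and $s\ge0$ such that $\|z\|\le R$, $-sz\in\hat T(z)$ and $s(R-\|z\|)=0$.*

*Proof.* i) See [19].

ii) Zorn's lemma gives a maximal monotone extension $\hat T$. Take $v\in\hat T(x)$, $w=P_C(x)$ and $u\in T(w)$. For all $t\ge0$ we have $u+t(x-w)\in\hat T(w)$, so that $\langle v-u,x-w\rangle\ge t\|x-w\|^2$. Hence $x=w\in C$.

iii) Let $B$ be the closed ball of radius $R$ about $0$. Its interior meets the domain of $\hat T$, so $\hat T+N_B$ is maximal monotone [20]. A maximal monotone operator with bounded domain is onto [5]. Any zero $z$ of $\hat T+N_B$ has the stated properties. □

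**Lemma 3.** *i) Let $Q$ be the convex hull of finitely many points, and let $f,g_1,\dots,g_n$ be affine functions. If the set $\{z\in Q:g_i(z)\le0\ \forall i\}$ is nonempty and $f\le0$ on it, then there exist $\mu_i\ge0$ such that $f\le\sum_i\mu_ig_i$ on $Q$.*

*ii) Let $K$ be a nonempty, convex and weakly compact subset of a Hilbert space, and $Q$ a nonempty convex set. If $\Phi:K\times Q\to\mathbb R$ is affine in each variable and weakly continuous in the first one, then $\max_K\inf_Q\Phi=\inf_Q\max_K\Phi$.*

*Proof.* Item (i) is linear programming duality. Item (ii) is a case of Kneser's minimax theorem [17]. □

## 3 The extragradient method without uniform continuity

In this section $T$ is monotone and satisfies (B1) or (B2). We first recall the method of [4], which applies to point-to-point operators. Its parameters are $\delta\in(0,1)$ and a sequence $\{\beta_k\}\subseteq[\hat\beta,\tilde\beta]$, where $0<\hat\beta\le\tilde\beta$.

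**Algorithm A**

**Initialization step.** Choose $x^0\in C$.

**Iterative step.** Compute
$$w^k:=P_C(x^k-\beta_kT(x^k)).\tag{4}$$
Stop if $w^k=x^k$. Otherwise, let $j(k)$ be the least integer $j\ge0$ such that
$$\left\langle T\big(x^k+2^{-j}(w^k-x^k)\big),x^k-w^k\right\rangle\ge\frac{\delta}{\beta_k}\|x^k-w^k\|^2,\tag{5}$$
put
$$\alpha_k:=2^{-j(k)},\qquad y^k:=x^k+\alpha_k(w^k-x^k),\qquad u^k:=T(y^k),\tag{6}$$
and obtain $x^{k+1}$ from (1)–(2).

Most of our analysis covers a wider class of iterations, in which $T$ may be point-to-set.

**Definition 2.** *A sequence $\{x^k\}$ with $x^0\in C$ is a hybrid sequence for $T$ if there exist $\sigma>0$, $y^k\in C$ and $u^k\in T(y^k)$ such that (1)–(3) hold for all $k$.*

### 3.1 Convergence analysis of hybrid sequences

After a translation, we may assume that $x^0=0$. Define the affine functions $h_k(z):=\langle u^k,z-y^k\rangle$ and
$$\ell_k(z):=\langle x^k,x^k-z\rangle=\tfrac12\left(\|z-x^k\|^2+\|x^k\|^2-\|z\|^2\right).\tag{7}$$
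Thus $H_k=\{h_k\le0\}$, $W_k=\{\ell_k\le0\}$ and $W_0=\mathcal H$.

Fix $\hat T$ as in Lemma 2(ii) and let $Z$ be its set of zeros, so that $S(T,C)\subseteq Z\subseteq C$. For each $R>0$, take $z$ and $s$ as in Lemma 2(iii), and put $z_R:=z$ and $a_R:=sR$. Monotonicity of $\hat T$ gives $h_j(z)\le\langle-sz,z-y^j\rangle$. Therefore
$$\|z_R\|\le R,\qquad h_j(z_R)\le a_R(\|y^j\|-R)\quad\forall j,\qquad z_R\in Z\ \text{ if }a_R=0.\tag{8}$$

We begin with elementary properties of (2), most of which go back to [4, 22].

**Proposition 1.** *For all $k$:*

*i) $C\cap H_k\cap W_k$ is nonempty and contained in $W_{k+1}$.*

*ii) $Z\subseteq H_k\cap W_k$.*

*iii) $\|x^{k+1}-x^k\|^2\le\|x^{k+1}\|^2-\|x^k\|^2$ and $\sigma\|x^k-y^k\|^2\le\|u^k\|\,\|x^{k+1}-x^k\|$.*

*iv) If $m\le k$ and $W_m\cap W_k$ contains a point of norm at most $R$, then $\|x^k-x^m\|\le2\sqrt{R^2-\|x^m\|^2}$.*

*Proof.* i) Suppose that the claim holds for the indices below $k$. Then $C\cap H_0\cap\dots\cap H_{k-1}\subseteq W_k$. For $R>\max_{j\le k}\|y^j\|$, it follows from (8) that $z_R\in C\cap H_k\cap W_k$. So $x^{k+1}$ is well defined, and the inclusion follows from Lemma 1(i).

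ii) Monotonicity of $\hat T$ gives $Z\subseteq H_j$ for all $j$. Now apply (i).

iii) The first inequality is $\ell_k(x^{k+1})\le0$. The second one follows from (3), because $h_k(x^k)\le h_k(x^k)-h_k(x^{k+1})$.

iv) By (7) and (iii), such a point lies within $\sqrt{R^2-\|x^m\|^2}$ of both $x^m$ and $x^k$. □

In Propositions 2–4 we assume that $\{x^k\}$ is bounded. By Proposition 1(iii), $\|x^k\|$ increases to a limit $d$, the numbers $\varepsilon_j:=(\|x^{j+1}-x^j\|/\sigma)^{1/2}$ tend to $0$, and
$$\|y^j\|\le d+\varepsilon_j\|u^j\|^{1/2}.\tag{9}$$
At this stage we do not know that $\{y^j\}$ or $\{u^j\}$ is bounded. We say that $z\in C$ is *strict from $m$ on* if $\sup_{j\ge m}h_j(z)<0$.

**Proposition 2.** *i) For each $z\in C$ there exist $M,\rho>0$ such that*
$$h_j(z)\le M-\rho\|u^j\|\qquad\forall j.\tag{10}$$

*ii) If $z$ is strict from $m$ on, there exists $c>0$ such that $h_j(z)\le-c\|u^j\|$ for all $j\ge m$.*

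*iii) If $R>d$ and $a_R>0$, then $z_R$ is strict from some index on.*

*Proof.* i) Assume (B1). By Lemma 2(i), there exist $\rho,L>0$ such that the extension in (B1) has nonempty values, bounded by $L$, on the closed ball of radius $2\rho$ about $z$. Let $z':=z+2\rho u^j/\|u^j\|$, with $z':=z$ if $u^j=0$, and let $v$ be a value of the extension at $z'$. Then
$$h_j(z)+2\rho\|u^j\|=h_j(z')\le\langle v,z'-y^j\rangle\le L\left(\|z\|+2\rho+d+\varepsilon_j\|u^j\|^{1/2}\right),$$
using monotonicity in the first inequality and (9) in the second one. Since $L\varepsilon_j\|u^j\|^{1/2}\le\rho\|u^j\|+L^2\varepsilon_j^2/(4\rho)$, we get (10).

Assume (B2), and take $v^j\in T(x^j)$. The sequence $\{v^j\}$ is bounded, and $\sigma\|x^j-y^j\|^2\le\langle v^j,x^j-y^j\rangle$ by (3) and monotonicity. Hence $\{y^j\}$ is bounded, and so is $\{u^j\}$. Then (10) holds with $\rho=1$ and $M$ large.

ii) Let $h_j(z)\le-\eta<0$ for $j\ge m$. Adding $M$ times this inequality to $\eta$ times (10), we get $(M+\eta)h_j(z)\le-\eta\rho\|u^j\|$.

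iii) Take $M,\rho$ as in (i) for $z=z_R$. If $\|u^j\|\ge2M/\rho$, then $h_j(z_R)\le-M$. If $\|u^j\|<2M/\rho$ and $j$ is large, then $\|y^j\|\le(R+d)/2$ by (9), so that $h_j(z_R)\le-a_R(R-d)/2$ by (8). □

The point $z_R$ may have been removed by an early halfspace, so it need not lie in the sets $W_k$. We handle this difficulty in two different ways, according to whether the following condition holds.

**(N)** For some $m$, there exists $q\in C\cap W_m$ which is strict from $m$ on.

**Proposition 3.** *If (N) holds, then $\{x^k\}$ is a Cauchy sequence.*

*Proof.* Let $D:=\limsup_{m,k\to\infty}\|x^k-x^m\|$. It suffices to prove that $D\le2\sqrt{R^2-d^2}$ for each $R>d$. If $z_R\in W_k$ for all large $k$, this follows from Proposition 1(iv).

Suppose then that $z_R\notin W_k$ for infinitely many $k$. By (8) and Proposition 1(ii), $a_R>0$. Take $q$ as in (N). By Propositions 1(i) and 2(ii)–(iii), there exist $m_0$ and $c>0$ such that
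$$q\in W_k,\qquad h_k(q)\le-c\|u^k\|,\qquad h_k(z_R)\le-c\|u^k\|\qquad\forall k\ge m_0.\tag{11}$$
If $z_R$ belonged to $W_k$ for some $k\ge m_0$, it would belong to all later ones by Proposition 1(i). Hence $\ell_k(q)\le0<\ell_k(z_R)$ for all $k\ge m_0$, and there is a unique $t_k\in[0,1)$ such that
$$q^k:=q+t_k(z_R-q)\quad\text{satisfies}\quad\ell_k(q^k)=0.$$
By (11), $q^k\in C\cap H_k\cap W_k\subseteq W_{k+1}$, so that $t_k\le t_{k+1}$. Therefore $\{q^k\}$ converges strongly.

Choose $s\in(0,1]$ such that $s\|x^m-q^m\|\le c$ for all $m\ge m_0$. For such an $m$, the point $v:=(1-s)q^m+sx^m$ lies in $C\cap W_m$, and (11) gives
$$h_j(v)\le h_j(q^m)+s\|u^j\|\,\|x^m-q^m\|\le0\qquad\forall j\ge m.$$
By Proposition 1(i), $\ell_k(v)\le0$ for all $k\ge m$. Thus
$$\frac s2\|x^k-x^m\|^2\le s\,\ell_k(x^m)\le-(1-s)\ell_k(q^m)=(1-s)\langle x^k,q^m-q^k\rangle\le d\,\|q^k-q^m\|,$$
using (7) and $\|x^k\|\ge\|x^m\|$ in the first inequality, $\ell_k(v)\le0$ in the second one, and $\ell_k(q^k)=0$ in the equality. It follows that $D=0$. □

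When (N) fails, certain averages of the monotonicity inequalities must hold with equality. We use these equalities to find a point of norm at most $d+o(1)$ in $W_m\cap W_k$.

**Proposition 4.** *If (N) does not hold, then $\{x^k\}$ is a Cauchy sequence.*

*Proof.* **Step 1: two auxiliary points.** By (9) and Proposition 2(i) with $z=0$, the numbers $\|y^j\|+h_j(0)$ are bounded above. Take $R>0$ such that all of them are at most $R-1$. The point $q:=z_R/(1+a_R)$ belongs to $C=C\cap W_0$, and (8) gives
$$h_j(q)=\frac{h_j(z_R)+a_Rh_j(0)}{1+a_R}\le-\frac{a_R}{1+a_R}\qquad\forall j.$$
Since (N) fails, $a_R=0$. Hence $Z\neq\emptyset$, and we fix $p\in Z$. Recall that $p\in C\cap H_j\cap W_j$ for all $j$.

If $a_R=0$ for all $R>d$, the result follows from (8) and Proposition 1(ii), (iv). So, by Proposition 2(iii), we may fix a point $\bar z\in C$ which is strict from some $m_1\ge1$ on.

**Step 2: an average of the later halfspaces.** Let $J_m:=\{j\ge m:h_j(p)\ge-1\}$. This set is nonempty, because otherwise $p$ would satisfy (N). By (10) with $z=p$, the family $\{u^j:j\in J_0\}$ is bounded. In view of (9), the numbers
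$$R_m:=\max\Big\{d,\ \sup_{j\in J_m}\|y^j\|\Big\}$$
are finite and decrease to $d$. We claim that
$$\sup_{j\in J_m}h_j(q)\ge0\qquad\forall q\in C\cap W_m.\tag{12}$$
Suppose that $q$ violates (12), and let $M$ be given by (10) for $z=q$. For $t\in(0,1)$, the point $q_t:=(1-t)p+tq$ lies in $C\cap W_m$. We have $h_j(q_t)\le t\sup_{i\in J_m}h_i(q)<0$ for $j\in J_m$, and $h_j(q_t)\le-(1-t)+tM$ for all other $j\ge m$. So $q_t$ satisfies (N) for small $t$, a contradiction.

Identify a continuous affine function $\langle u,\cdot\rangle+b$ with $(u,b)\in\mathcal H\times\mathbb R$. In $\mathcal H\times(\mathcal H\times\mathbb R)$, let $\mathcal K$ be the closed convex hull of all pairs $(y^j,h_j)$, and $\mathcal K_m$ that of the pairs with $j\in J_m$. The set $\mathcal K_m$ is bounded, hence weakly compact.

Apply Lemma 3(ii) to $\Phi((v,f),q):=f(q)$ on $\mathcal K_m\times(C\cap W_m)$. By (12), for each $m\ge m_1$ there exists $(v^m,f_m)\in\mathcal K_m$ such that
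$$f_m\ge0\ \text{ on }C\cap W_m,\qquad v^m\in C,\qquad\|v^m\|\le R_m,\qquad f_m(\bar z)<0.\tag{13}$$
The last three properties hold for every element of $\mathcal K_m$. We also have
$$f(v')+f'(v)\le0\qquad\forall\,(v,f),(v',f')\in\mathcal K.\tag{14}$$
Indeed, $h_i(y^j)+h_j(y^i)=-\langle u^i-u^j,y^i-y^j\rangle\le0$, and the left hand side of (14) is affine and continuous in each of the two pairs.

**Step 3: multipliers.** Fix $k>m\ge m_1$, and let $Q\subseteq C$ be the convex hull of $p,\bar z,v^m,v^k,y^0,\dots,y^{k-1}$. Let $n\in\{m,k\}$.

The set $Q\cap W_n$ contains $p$, and $f_n\ge0$ on it. By Lemma 3(i), there exists $\theta_n\ge0$ such that $f_n+\theta_n\ell_n\ge0$ on $Q$. Since $f_n(\bar z)<0$, we have $\theta_n>0$.

The set $Q\cap H_0\cap\dots\cap H_{n-1}$ also contains $p$, and $\ell_n\le0$ on it by Proposition 1(i). A second application of Lemma 3(i) gives $\mu_{nj}\ge0$ such that
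$$0\le f_n+\theta_n\ell_n\le E_n:=f_n+\sum_{j<n}\mu_{nj}h_j\qquad\text{on }Q.\tag{15}$$

**Step 4: symmetrization.** Write $E_m+E_k=\sum_i\omega_ig_i$ with $\omega_i\ge0$. Here $(b^i,g_i)$ runs over the pairs $(y^j,h_j)$ with $j<k$, and over the pairs $(v^m,f_m)$ and $(v^k,f_k)$, which have weight $1$. All these pairs lie in $\mathcal K$, and all $b^i$ lie in $Q$. Hence
$$0\le\sum_i\omega_i\,(E_m+E_k)(b^i)=\frac12\sum_{i,i'}\omega_i\omega_{i'}\left[g_i(b^{i'})+g_{i'}(b^i)\right]\le0,$$
using (15) in the first inequality and (14) in the second one. Both inequalities hold term by term, so every term in both sums vanishes.

The first sum shows that $E_m$ and $E_k$ vanish at $v^m$ and at $v^k$. By (15), $f_n=-\theta_n\ell_n$ at these two points, for $n\in\{m,k\}$. The second sum gives $f_m(v^m)=f_k(v^k)=0$ and $f_m(v^k)+f_k(v^m)=0$. Consequently,
$$\ell_m(v^m)=\ell_k(v^k)=0,\qquad\theta_m\ell_m(v^k)+\theta_k\ell_k(v^m)=0.$$
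Since $\theta_m,\theta_k>0$, one of the points $v^m,v^k$ belongs to $W_m\cap W_k$. Both have norm at most $R_m$. Proposition 1(iv) now yields $\|x^k-x^m\|\le2\sqrt{R_m^2-\|x^m\|^2}$, and this bound tends to $0$ as $m\to\infty$. □

We can now state the general convergence result, for an arbitrary $x^0\in C$.

**Theorem 1.** *Let $T:C\to\mathcal P(\mathcal H)$ be a monotone operator with nonempty values satisfying (B1) or (B2), and let $\{x^k\}$ be a hybrid sequence for $T$. Then either $\|x^k\|\to\infty$ and $S(T,C)=\emptyset$, or $\{x^k\}$ and $\{y^k\}$ converge strongly to a common limit $\bar x\in C$, and*
$$\|p-\bar x\|^2\le\|p-x^0\|^2-\|\bar x-x^0\|^2\qquad\forall p\in S(T,C).\tag{16}$$

*Proof.* Take $x^0=0$. By (7) and Proposition 1(ii), for all $k$ and all $p\in S(T,C)$,
$$\|p-x^k\|^2\le\|p\|^2-\|x^k\|^2.\tag{17}$$
If $\{x^k\}$ is unbounded, then $\|x^k\|\to\infty$ by Proposition 1(iii), and $S(T,C)=\emptyset$ by (17).

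Otherwise, $\{x^k\}$ converges strongly to some $\bar x\in C$ by Propositions 3 and 4, and (16) follows from (17). Using (3), and (10) with $z=\bar x$, we get
$$0\le h_k(x^k)\le M-\left(\rho-\|x^k-\bar x\|\right)\|u^k\|.$$
Thus $\{u^k\}$ is bounded, and $\|x^k-y^k\|\to0$ by Proposition 1(iii). □

### 3.2 Convergence analysis of Algorithm A

We check first that Theorem 1 applies to the algorithm.

**Proposition 5.** *If $T$ is hemicontinuous, then Algorithm A is well defined and satisfies (3) with $\sigma=\delta/\tilde\beta$. If it stops at iteration $k$, then $x^k=P_{S(T,C)}(x^0)$.*

*Proof.* Let $w^k\ne x^k$. As $j\to\infty$, the left hand side of (5) tends to $\langle T(x^k),x^k-w^k\rangle$, which is at least $\|x^k-w^k\|^2/\beta_k$ by Lemma 1(ii). Since $\delta<1$, $j(k)$ is finite. Clearly $y^k\in C$, and
$$\langle u^k,x^k-y^k\rangle\ge\frac{\delta\alpha_k}{\beta_k}\|x^k-w^k\|^2\ge\frac{\delta}{\tilde\beta}\|x^k-y^k\|^2,$$
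using (5)–(6) in the first inequality, and $\alpha_k\le1$ and $\beta_k\le\tilde\beta$ in the second one. The point $x^{k+1}$ exists by Proposition 1(i), whose proof involves only the iterations already performed.

If $w^k=x^k$, then $x^k\in S(T,C)$ by Lemma 1(ii). By (17), it is the unique solution nearest to $x^0$. □

The next result covers all point-to-point maximal monotone operators defined on $\mathcal H$. Indeed, they are locally bounded and their graphs are sequentially closed in the strong–weak topology, so they are hemicontinuous.

**Theorem 2.** *Let $T:C\to\mathcal H$ be a monotone and hemicontinuous operator satisfying (B1) or (B2). If Algorithm A does not stop, then exactly one of the following holds:*

*i) $S(T,C)=\emptyset$ and $\|x^k\|\to\infty$.*

*ii) $S(T,C)\ne\emptyset$ and $\{x^k\}$ converges strongly to $P_{S(T,C)}(x^0)$.*

*iii) $\{x^k\}$ converges strongly to a point of $C\setminus S(T,C)$ at which $T$ is discontinuous.*

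*Proof.* Suppose that (i) fails. By Proposition 5 and Theorem 1, $\{x^k\}$ and $\{y^k\}$ converge strongly to some $\bar x\in C$. If $\bar x\in S(T,C)$, then (16) gives (ii). It remains to show that $\bar x\in S(T,C)$ when $T$ is continuous at $\bar x$.

If $j(k)=0$, then $w^k=y^k$. If $j(k)\ge1$, we argue as in [4] with the last rejected point $\hat y^k:=2y^k-x^k\in C$:
$$\frac\delta{\beta_k}\|x^k-w^k\|^2>\langle T(\hat y^k),x^k-w^k\rangle\ge\frac1{\beta_k}\|x^k-w^k\|^2-\|T(\hat y^k)-T(x^k)\|\,\|x^k-w^k\|,$$
using the minimality of $j(k)$ in the first inequality and Lemma 1(ii) in the second one. Put $\hat y^k:=x^k$ when $j(k)=0$. Then, for all $k$,
$$\|x^k-w^k\|\le\|x^k-y^k\|+\frac{\tilde\beta}{1-\delta}\|T(\hat y^k)-T(x^k)\|.$$
Since $x^k$, $y^k$ and $\hat y^k$ tend to $\bar x$, continuity at $\bar x$ gives $w^k\to\bar x$. Take limits in (4) along a subsequence for which $\beta_k\to\beta>0$. We obtain $\bar x=P_C(\bar x-\beta T(\bar x))$, and so $\bar x\in S(T,C)$ by Lemma 1(ii). □

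Our main result follows.

**Theorem 3.** *Let $T:\mathcal H\to\mathcal H$ be monotone and continuous. More generally, let $T:C\to\mathcal H$ be a monotone and continuous operator satisfying (B1) or (B2).*

*i) If $S(T,C)\ne\emptyset$, then Algorithm A either stops at $P_{S(T,C)}(x^0)$ or generates a sequence which converges strongly to this point.*

*ii) If $S(T,C)=\emptyset$, then Algorithm A generates an infinite sequence and $\|x^k\|\to\infty$.*

*Proof.* Apply Proposition 5 and Theorem 2. Continuity excludes case (iii) of the latter. □

We make no claim about continuous monotone operators on a set $C\ne\mathcal H$ which satisfy neither (B1) nor (B2).

## 4 Two counterexamples

In this section $C=\mathcal H$, $x^0=0$, and the parameters $\delta$ and $\{\beta_k\}$ of Algorithm A are arbitrary but fixed. Solutions are now zeros of $T$. The trial points of the search are $x^k-tT(x^k)$ with $t=2^{-j}\beta_k$, and (5) becomes
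$$\left\langle T\big(x^k-tT(x^k)\big),T(x^k)\right\rangle\ge\delta\|T(x^k)\|^2.\tag{18}$$

### 4.1 Hemicontinuity is not enough

We show that case (iii) of Theorem 2 occurs. The mechanism resembles the jamming of steepest descent on nonsmooth functions [24], although our operator is point-to-point everywhere.

**Proposition 6.** *On $\mathcal H=\mathbb R\times\ell^2$ there exists a maximal monotone operator $T:\mathcal H\to\mathcal H$, with bounded range and with a zero, for which Algorithm A converges strongly to a point that is not a zero.*

*Proof.* **The operator.** Take $\gamma\in(0,1)$ with $\gamma^2<\delta$ and $\delta(1+4\gamma^2)\le1$, and let $\eta:=\gamma^4/300$. Put $t_0:=\beta_0$. For $k\ge1$, choose $t_k=2^{-n_k}\beta_k$, with $n_k\in\mathbb N$, so that $t_k\le\eta t_{k-1}/4$. Then
$$\sum_{k\ge1}2t_k\le\eta t_0.\tag{19}$$
Let $\{e_j\}_{j\ge0}$ be the canonical basis of $\ell^2$, and let $b_j:=(1+2\eta)t_j$. Define
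$$\varphi(\lambda):=\sum_j\left(\tfrac12\eta t_j\lambda_j^2-b_j\lambda_j\right)\quad\text{on}\quad\Delta:=\Big\{\lambda\in\ell^2:\lambda\ge0,\ \sum_j\lambda_j\le1\Big\},$$
and $\varphi:=+\infty$ elsewhere. The set $\Delta$ is weakly compact, and $\varphi$ is strictly convex and lower semicontinuous. So, for each $\xi\in\ell^2$, the function $\langle\xi,\cdot\rangle-\varphi$ has a unique maximizer $\Lambda(\xi)$. The operator $\Lambda=(\partial\varphi)^{-1}$ is maximal monotone, and the optimality conditions give:

a) $\Lambda(\xi)_k=0$ if $\xi_k+b_k\le0$,

b) $\Lambda(\xi)=e_k$ if $\xi_k+b_k-\eta t_k\ge\max\{0,\ \sup_{j\ne k}(\xi_j+b_j)\}$.

Let $g:\mathbb R\to\mathbb R$ be continuous and nondecreasing, equal to $-2\gamma$ on $(-\infty,0]$, to $-\gamma$ on $I:=[\gamma t_0/2,4\gamma t_0]$, and to $0$ on $[5\gamma t_0,\infty)$. The operator
$$T(s,\xi):=(g(s),\Lambda(\xi))$$
is maximal monotone, has bounded range, and vanishes at $(5\gamma t_0,-b)$.

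**The first iteration.** Write $x^k=(s_k,\xi^k)$ and $a^k:=(-\gamma,e_k)$. Suppose that
$$\xi^k_j\le-b_j\ \text{ for }j<k,\qquad\xi^k_j=0\ \text{ for }j\ge k.\tag{20}$$
Since $b_j\le\eta t_k$ for $j>k$, items (a) and (b) then yield
$$\Lambda(\xi^k-te_k)=e_k\ \text{ for }0\le t\le t_k,\qquad\Lambda(\xi^k-te_k)_k=0\ \text{ for }t\ge2t_k.\tag{21}$$
Condition (20) holds for $k=0$. Thus $T(x^0)=(-2\gamma,e_0)$, and the value of $T$ at the first trial point $(2\gamma t_0,-t_0e_0)$ is $a^0$. This point passes (18), because $1+2\gamma^2\ge\delta(1+4\gamma^2)$. Therefore
$$x^1=-\mu_0a^0,\qquad\mu_0:=t_0\,\frac{1+2\gamma^2}{1+\gamma^2}\in[(1+4\eta)t_0,\,2t_0].$$

**The remaining iterations.** We prove by induction that, for $k\ge1$,
$$x^{k+1}=\theta_kx^k-\mu_ka^k,\quad\mu_k\ge(1+4\eta)t_k,\quad1-\frac{2t_k}{t_0}\le\theta_k\le1,\quad\|x^{k+1}-x^k\|\le2t_k.\tag{22}$$
Assume (22) for the indices $1,\dots,k-1$. Then $\xi^k_j=0$ for $j\ge k$. For $j<k$, (19) gives
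$$\xi_j^k=-\mu_j\theta_{j+1}\cdots\theta_{k-1}\le-(1+4\eta)(1-\eta)t_j\le-b_j.$$
So (20) and (21) hold. Moreover, $\|x^k-x^1\|\le\eta t_0\le s_1/2$, where $s_1=\gamma\mu_0$. Since $t_0\le\|x^1\|\le\sqrt2\,s_1/\gamma$ and $\|x^1\|\le\|x^k\|\le2\|x^1\|$, we get
$$\frac{\gamma t_0}2\le s_k\le3\gamma t_0,\qquad\|x^k\|\ge t_0,\qquad\frac{s_k}{\|x^k\|}\ge\frac\gamma6.\tag{23}$$

By (21) and (23), $T(x^k-ta^k)=a^k$ for $0\le t\le t_k$, whereas
$$\langle T(x^k-ta^k),a^k\rangle\le\gamma^2<\delta\|a^k\|^2\qquad\text{for }t\ge2t_k.$$
Hence the search returns $y^k=x^k-t_ka^k$ and $u^k=a^k$.

Let $\bar a:=a^k+\gamma s_kx^k/\|x^k\|^2$ be the component of $a^k$ orthogonal to $x^k$. By (23),
$$1\le\|\bar a\|^2=1+\gamma^2-\frac{\gamma^2s_k^2}{\|x^k\|^2}\le1+\gamma^2-\frac{\gamma^4}{36}.$$
Define
$$\mu_k:=\frac{(1+\gamma^2)t_k}{\|\bar a\|^2},\qquad\theta_k:=1-\frac{\mu_k\gamma s_k}{\|x^k\|^2},\qquad x':=x^k-\mu_k\bar a=\theta_kx^k-\mu_ka^k.$$
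Then $(1+\gamma^4/72)t_k\le\mu_k\le2t_k$, $\ 0<1-2t_k/t_0\le\theta_k\le1$ and $\|x'-x^k\|\le2t_k$. The point $x'$ lies on the boundaries of both $H_k$ and $W_k$. As $\theta_k,\mu_k\ge0$, Lemma 1(i) shows that $x'=P_{H_k\cap W_k}(0)$. Since $\gamma^4/72\ge4\eta$, this proves (22).

By (19) and (22), $\{x^k\}$ converges strongly. By (23), the first coordinate of its limit lies in $I$, where $g=-\gamma\neq0$. □

### 4.2 Pseudomonotonicity is not enough

The halfspaces $H_k$ still contain all solutions when $T$ is pseudomonotone. Nevertheless, Theorem 3 does not extend to this class.

**Proposition 7.** *On $\mathcal H=\mathbb R\times L^2(\mathbb R)$ there exists a continuous pseudomonotone operator $T:\mathcal H\to\mathcal H$ with a unique zero $p$, for which the sequence generated by Algorithm A has no strong cluster point and converges weakly to a point different from $p$.*

*Proof.* We prescribe the iterates first and build the operator afterwards.

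**The iterates.** The functions $\psi(\tau):=(4/\pi)^{1/4}e^{-2(\cdot-\tau)^2}$ satisfy $\langle\psi(\tau),\psi(\tau')\rangle=e^{-(\tau-\tau')^2}$, and they tend weakly to $0$ as $\tau\to\infty$. For $k\ge1$, let
$$\psi_k:=\psi(\log(k+16)),\qquad v^k:=(1,\psi_k),\qquad c_k:=1-\frac1{k+16},\qquad x^k:=c_kv^k.$$
Let $p:=(17/8,0)$ and, for $k\ge0$,
$$r_k:=\frac1{16}+\frac1{k+17},\qquad y^k:=p-r_kv^{k+1}.$$
Then, for all $k\ge0$,
$$\langle v^{k+1},y^k-x^{k+1}\rangle=0,\qquad\langle x^k,x^{k+1}-x^k\rangle\ge0.\tag{24}$$
The equality holds because $r_k+c_{k+1}=17/16$. The inequality is trivial for $k=0$. For $k\ge1$ and $n=k+16$, it follows from
$$\tfrac12\langle v^k,v^{k+1}\rangle\ge1-\frac1{2n^2}\ge1-\frac1{n^2}=\frac{c_k}{c_{k+1}}.$$

**The operator.** The points $x^k$, $y^k$ and $p$ have pairwise different first coordinates. Define $\Psi(x^k):=y^k$ and $\Psi(y^k):=\Psi(p):=p$. We claim that $\Psi$ is Lipschitz with constant $1/2$ on this set.

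Any two values of $\Psi$ are at distance less than $1/2$. Each $x^k$ is at distance at least $1$ from $p$ and from every $y^j$, and $\|x^k-x^0\|>1$ for $k\ge1$. So only the pairs $x^j,x^k$ with $1\le j<k$ remain. With $\tau:=\log\frac{k+17}{j+17}$, we have
$$16\,|r_j-r_k|\le1-e^{-\tau}\le\min\{1,\tau\}\le\big(2-2e^{-\tau^2}\big)^{1/2}=\|\psi_{k+1}-\psi_{j+1}\|.$$
Therefore
$$\|y^k-y^j\|\le\Big(\frac18+\frac{\sqrt2}{16}\Big)\|\psi_{k+1}-\psi_{j+1}\|\le\frac14\|\psi_k-\psi_j\|\le\frac12\|x^k-x^j\|,$$
using $r_k\le1/8$ in the first inequality, $\tau\le\log\frac{k+16}{j+16}$ in the second one, and $\|x^k-x^j\|^2\ge c_kc_j\|\psi_k-\psi_j\|^2$ in the third one. This proves the claim.

By Kirszbraun's theorem (see [2, 16]), $\Psi$ extends to $\mathcal H$ with the same Lipschitz constant. The operator $F(x):=x-\Psi(x)$ is monotone and continuous, and $p$ is its only zero. Also, $F(x^k)=x^k-y^k$ and $F(y^k)=-r_kv^{k+1}$. Using (24) and $\|x^k\|<\|x^{k+1}\|$, we get
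$$\langle F(y^k),x^k-y^k\rangle=r_k\langle v^{k+1},x^{k+1}-x^k\rangle>0.$$

The unit vectors $\psi_k$ tend weakly to $0$, and $c_k,r_k\ge1/16$. Hence the set of all $x^k$ and $y^k$ has no strong accumulation point, so it is closed and discrete. By Tietze's extension theorem, there is a continuous $\kappa:\mathcal H\to[1/\tilde\beta,\infty)$ such that, for all $k$,
$$\kappa(x^k)=\frac1{\beta_k},\qquad\kappa(y^k)\langle F(y^k),x^k-y^k\rangle\ge\frac\delta{\beta_k}\|x^k-y^k\|^2.\tag{25}$$
Let $T:=\kappa F$. This operator is continuous and its only zero is $p$. It is pseudomonotone because $F$ is monotone and $\kappa>0$.

**The run of the algorithm.** Suppose that the $k$-th iterate is $x^k$. By (25), $w^k=y^k\ne x^k$ and (5) holds with $j=0$. By the equality in (24),
$$H_k=\{z:\langle v^{k+1},z-x^{k+1}\rangle\ge0\},$$
so that $P_{H_k}(0)=x^{k+1}$. By the inequality in (24), this point lies in $W_k$, and hence it is the next iterate. Thus Algorithm A generates $\{x^k\}$, which has no strong cluster point and converges weakly to $(1,0)\ne p$. □

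## References

[1] Bauschke, H.H., Combettes, P.L. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Mathematics of Operations Research* **26** (2001) 248–264.

[2] Bauschke, H.H., Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition. Springer, Cham (2017).

[3] Bello Cruz, J.Y., Díaz Millán, R., Phan, H.M. Conditional extragradient algorithms for solving variational inequalities. arXiv:1411.4338.

[4] Bello Cruz, J.Y., Iusem, A.N. A strongly convergent direct method for monotone variational inequalities in Hilbert spaces. *Numerical Functional Analysis and Optimization* **30** (2009) 23–36.

[5] Brézis, H. *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*. North-Holland, Amsterdam (1973).

[6] Bruck, R.E. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. *Journal of Mathematical Analysis and Applications* **48** (1974) 114–126.

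[7] Burachik, R.S., Díaz Millán, R. A projection algorithm for non-monotone variational inequalities. *Set-Valued and Variational Analysis* **28** (2020) 149–166.

[8] Debrunner, H., Flor, P. Ein Erweiterungssatz für monotone Mengen. *Archiv der Mathematik* **15** (1964) 445–447.

[9] Díaz Millán, R. A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640 (2026).

[10] Hartman, P., Stampacchia, G. On some non-linear elliptic differential-functional equations. *Acta Mathematica* **115** (1966) 271–310.

[11] Haugazeau, Y. *Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes*. Thesis, Université de Paris (1968).

[12] Iusem, A.N., Nasri, M. Korpelevich's method for variational inequality problems in Banach spaces. *Journal of Global Optimization* **50** (2011) 59–76.

[13] Iusem, A.N., Svaiter, B.F. A variant of Korpelevich's method for variational inequalities with a new search strategy. *Optimization* **42** (1997) 309–321.

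[14] Johnstone, P.R., Eckstein, J. Projective splitting with forward steps only requires continuity. arXiv:1809.07180.

[15] Kanzow, C., Shehu, Y. Strong convergence of a double projection-type method for monotone variational inequalities in Hilbert spaces. *Journal of Fixed Point Theory and Applications* **20** (2018) 51.

[16] Kirszbraun, M.D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* **22** (1934) 77–108.

[17] Kneser, H. Sur un théorème fondamental de la théorie des jeux. *Comptes Rendus de l'Académie des Sciences de Paris* **234** (1952) 2418–2420.

[18] Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* **12** (1976) 747–756.

[19] Rockafellar, R.T. Local boundedness of nonlinear, monotone operators. *Michigan Mathematical Journal* **16** (1969) 397–407.

[20] Rockafellar, R.T. On the maximality of sums of nonlinear monotone operators. *Transactions of the American Mathematical Society* **149** (1970) 75–88.

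[21] Shehu, Y., Iyiola, O.S., Li, X.-H., Dong, Q.-L. Convergence analysis of projection method for variational inequalities. arXiv:2101.09081.

[22] Solodov, M.V., Svaiter, B.F. Forcing strong convergence of proximal point iterations in a Hilbert space. *Mathematical Programming* **87** (2000) 189–202.

[23] Takahashi, W., Takeuchi, Y., Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *Journal of Mathematical Analysis and Applications* **341** (2008) 276–286.

[24] Wolfe, P. A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study* **3** (1975) 145–173.
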